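\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calls}{\mathsf{calls}}
\newcommand{\unsat}{\textsf{unsat}}

\begin{document}

\title{A Sharp Threshold for Solver Calls in Satisfiability Checking for Symbolic Automata with Cardinalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider decision procedures for symbolic finite automata with cardinality constraints that access the alphabet only through a solver for existential formulae. For $d$ counted predicates and $m\le 2^{o(d)}$ distinct guards, the number of solver calls has a sharp threshold at $m+\frac12 d\log_2 d$ element variables per call, with a window of size $O(d\log\log d)$. Above the window, one call suffices. Below it, even adaptive randomised procedures need $2^{d-o(d)}$ calls, almost as many as enumerating all Venn regions.
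\end{abstract}

\section{Introduction}
\label{section:intro}

In a symbolic finite automaton (SFA), each transition carries a predicate, called its guard, and can read any letter that satisfies it. The model is used to analyse regular expressions and string programs over large alphabets \cite{rex,dv}. Its algorithms leave all reasoning about letters to a solver, so that one algorithm serves every alphabet theory. For instance, non-emptiness of an SFA with $m$ distinct guards is decided by $m$ solver calls and a graph search.

Raya \cite{raya} added linear constraints on the number of positions at which given predicates hold. He decomposed the satisfiability problem, in the style of Feferman and Vaught, into a part about elements and a part about indices, and obtained the same complexity bounds with and without cardinalities. His procedure guesses polynomially many Venn regions and asks the solver for an element in each. Hague, Je\.z and Lin \cite{hjl} then showed that $O((n+d)\log(n+d))$ distinct letters suffice for $n$ states and $d$ counted predicates. They encode the whole problem as one existential formula over the element theory and linear arithmetic, which leaves the guessing to the solver.

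Both works rely on sparse solutions of integer programs, which go back to Eisenbrand and Shmonin \cite{es} and were applied to sets with cardinalities by Kun\v{c}ak and Rinard \cite{kr}. Without an automaton, the sparsity is asymptotically known. A system of $d$ equations with coefficients in $\{0,1\}$ that is solvable over $\N$ has a solution with at most $(\frac12+o(1))d\log_2 d$ non-zero entries \cite{aliev}, \cite[Lemma~13]{bjk}. Matrices of Knop, Pilipczuk and Wrochna \cite{kpw} attain this bound.

However, the need for many letters does not imply that the solver must consider them together. A plain SFA may need $m$ distinct letters, yet calls with one variable decide it. One could therefore hope to replace the guess in \cite{raya}, or the large formula in \cite{hjl}, by a short adaptive sequence of calls with fewer variables. We are not aware of any earlier lower bound for such procedures.

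As our \textbf{main contribution}, we determine how far the number of variables can be reduced when the alphabet is accessible only through existential solver calls. For $m\le 2^{o(d)}$, the limit is
\[
m+\tfrac12 d\log_2 d\pm O(d\log\log d)
\]
element variables per call. Above it, one call of polynomial size suffices. Below it, $2^{d-o(d)}$ calls are necessary (Corollary~\ref{cor:threshold}). The lower bound uses no complexity assumption, and it allows randomisation, calls of unlimited size and solvers that return models. To match it, we prove that the constant $\frac12$ in the sparsity bound survives any number of guards, each of which costs just one further letter. This also determines, up to the same window, how many Venn regions the decomposition of \cite{raya} needs (Corollary~\ref{cor:regions}).

\textbf{Organisation of the paper.} Section~\ref{section:model} defines the automata and the solver calls. Section~\ref{section:lower} proves the lower bound. Section~\ref{section:sparse} proves the sparsity theorem, from which Section~\ref{section:procedures} derives procedures that nearly match the lower bound. Section~\ref{section:conclusion} concludes.

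\section{SFAs with Cardinalities and Solver Calls}
\label{section:model}

An \emph{alphabet} is a non-empty set $\D$ with an interpretation of finitely many unary predicate symbols, the \emph{generators}. A \emph{predicate} is a Boolean combination of generators. An \emph{elementary Venn region} consists of the letters on which the generators take prescribed truth values. We write $[n]=\{1,\dots,n\}$, and logarithms are binary.

\begin{definition}
An \emph{SFA with cardinalities} consists of a finite automaton $M$ whose transitions are labelled by predicates from a list $\psi_1,\dots,\psi_m$ of guards, a list $\chi_1,\dots,\chi_d$ of \emph{counted predicates}, and an existential Presburger formula $G(c_1,\dots,c_d)$. The \emph{profile} of a letter $u$ is $\chi(u)=(\chi_1(u),\dots,\chi_d(u))\in\{0,1\}^d$. The language $\LL_\D$ contains a word $u_1\cdots u_n\in\D^*$ if its letters satisfy the successive guards of an accepting path of $M$ and $G(\sum_j\chi(u_j))$ holds.
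\end{definition}

This is the model of \cite[Section~6]{raya}, with set inclusions rewritten as cardinality constraints and auxiliary integer variables read existentially. Thus $d$ is the number of set expressions whose cardinalities occur in the constraint.

\begin{definition}
A \emph{call of width $r$} is a sentence
\[
\exists x_1,\dots,x_r\in\D.\ \exists \overline y\in\Z.\ \theta,
\]
where $\theta$ is a Boolean combination of generators applied to the $x_j$, equalities $x_i=x_j$, and linear arithmetic atoms over $\overline y$. A \emph{solver} answers \unsat{} if the sentence is false. Otherwise it returns witnesses for $x_1,\dots,x_r$, together with the values of the generators on them.

A \emph{procedure} receives an SFA with cardinalities and accesses $\D$ only through calls, which it may choose adaptively and at random. For every alphabet and every solver, it must decide whether $\LL_\D\neq\emptyset$ with error probability at most $1/3$. We denote by $\calls(m,d,r)$ the least worst-case number of calls made by a procedure whose calls have width at most $r$, on inputs with $m$ guards and $d$ counted predicates.
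\end{definition}

Width one already includes the emptiness test of an effective Boolean algebra. We place no limit on running time or on the size of a call.

A \emph{type} is a pair $(i,v)\in[m]\times\{0,1\}^d$. A letter \emph{realises} it if the letter satisfies $\psi_i$ and has profile $v$. Let $\rho(k_1,\dots,k_m)$ state that some accepting path of $M$ uses the guard $\psi_i$ exactly $k_i$ times, for each $i$. It can be written as an existential Presburger formula of linear size \cite{seidl}. Given a set $Z$ of types, consider the system
\begin{equation}\label{eq:system}
\sum_{v:\,(i,v)\in Z}y_{i,v}=k_i\quad(i\in[m]),\qquad
\sum_{(i,v)\in Z}y_{i,v}\,v=c,\qquad y\in\N^Z .
\end{equation}
We call $Z$ \emph{sufficient} if (\ref{eq:system}) is solvable for some $k$ and $c$ satisfying $\rho(k)\land G(c)$.

\begin{lemma}\label{lem:types}
$\LL_\D\neq\emptyset$ if and only if some set $Z$ of types realised in $\D$ is sufficient. In that case, $\LL_\D$ contains a word with at most $|Z|$ distinct letters.
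\end{lemma}
\begin{proof}
$\Rightarrow)$ Take an accepting run on a word of $\LL_\D$. Let $y_{i,v}$ count the positions at which it uses $\psi_i$ to read a letter of profile $v$.

$\Leftarrow)$ Take an accepting path witnessing $\rho(k)$. For each $(i,v)\in Z$, fix a letter realising it and write this letter on $y_{i,v}$ of the steps labelled $\psi_i$.
\end{proof}

Testing every type gives $\calls(m,d,1)\le m2^d$. We refer to this procedure as \emph{enumeration}. In all theorems and corollaries, $m\ge1$ is arbitrary, $d$ exceeds an absolute constant, and
\[
N_{\pm}=m+\tfrac12d\log d\pm\gamma\,d\log\log d,
\]
where $\gamma$ is a sufficiently large absolute constant.

\section{Lower Bound for Satisfiability of SFAs with Cardinalities}
\label{section:lower}

We will build an input whose accepted words draw their letters from one of many disjoint blocks and use all of that block. The first lemma shows that such an input is hard as soon as a call cannot hold a whole block.

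\begin{lemma}\label{lem:blocks}
Let $C$ be a finite set, let $t>r\ge1$, and interpret the generators on $U=C\times[t]$. Suppose that, for every non-empty $\D\subseteq U$, a given SFA with cardinalities has $\LL_\D\neq\emptyset$ exactly when $\D$ contains a block $\{a\}\times[t]$. Then every procedure with calls of width at most $r$ makes, in the worst case, at least
\[
\frac{|C|\,(t-r)}{6r}
\]
calls on this input.
\end{lemma}

\begin{proof}
Order the tuples over $U$ linearly and place \unsat{} after all of them. We use the solver that returns the least witness. Whether a tuple witnesses a call does not depend on $\D$, provided that its letters lie in $\D$.

For $h\in[t]^C$ and $a\in C$, put
\[
\D_h=U\setminus\{(a',h(a')):a'\in C\},\qquad \D_{h,a}=\D_h\cup\{(a,h(a))\}.
\]
The language is empty over $\D_h$ and non-empty over $\D_{h,a}$. Take a procedure making at most $q$ calls and fix its random choices. Let $\tau(\D)$ be the sequence of answers it receives over $\D$. Define a graph on $[t]^C$ by joining $h$ and $h'$ if they differ in exactly one coordinate and $\tau(\D_h)\neq\tau(\D_{h'})$.

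\emph{The average degree is at most $2qr$.} Let $h,h'$ be adjacent and differ at $a$. At the first step where the answers differ, both runs make the same call. Suppose that the answer over $\D_h$ is the smaller one. This tuple does not lie in $\D_{h'}$, since the solver returns the least witness. It therefore contains $(a,h'(a))$, the only letter of $\D_h\setminus\D_{h'}$. Hence the edge is determined by $h$ and a letter occurring in $\tau(\D_h)$. There are at most $qr$ such letters for each $h$, so there are at most $qr\,t^{|C|}$ edges.

\emph{If $\tau(\D_h)\neq\tau(\D_{h,a})$, then $h$ has at least $t-r$ neighbours that differ from it at $a$.} Consider the first call answered differently. As $\D_h\subseteq\D_{h,a}$, the answer over $\D_{h,a}$ is a tuple $\overline u$ that is smaller than the answer over $\D_h$ and contains $(a,h(a))$. At least $t-r$ letters $(a,i)$ do not occur in $\overline u$. For each of them, obtain $h'$ from $h$ by changing $h(a)$ to $i$. Then $\overline u$ lies in $\D_{h'}$. If we had $\tau(\D_{h'})=\tau(\D_h)$, the same call would be made over $\D_{h'}$ and would receive an answer greater than $\overline u$, which is impossible. So $h'$ is a neighbour of $h$.

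Together, these claims show that $\tau(\D_h)\neq\tau(\D_{h,a})$ for at most a fraction $2qr/((t-r)|C|)$ of the pairs $(h,a)$. This holds for every fixing of the random choices. On the other hand, for each pair, the outputs over $\D_h$ and $\D_{h,a}$ differ with probability at least $1/3$ when the same random choices are used. Different outputs require different answers, so $2qr/((t-r)|C|)\ge1/3$.
\end{proof}

\begin{example}\label{ex:chain}
Let $C=\{0,1\}^d$ and $t=m\ge2$. Give the letter $(a,i)$ the profile $a$, and let it satisfy $\psi_i$ and no other guard. Let $M$ be the path $\psi_1\cdots\psi_m$ and let $G$ require $c_j\in\{0,m\}$ for all $j$. All letters of an accepted word then have the same profile, so Lemma~\ref{lem:blocks} applies and
\[
(m-1)2^d/6\ \le\ \calls(m,d,1)\ \le\ m2^d .
\]
With one variable per call, enumeration is thus optimal up to a constant factor.
\end{example}

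To enlarge the blocks, we use the following adaptation of the coin-weighing matrices of Cantor and Mills \cite{cm}. It is due to Knop, Pilipczuk and Wrochna, and we recall their proof.

\begin{lemma}[{\cite[proof of Lemma~7]{kpw}}]\label{lem:kpw}
For every $\ell\ge1$ there is a $\{0,1\}$-matrix $A_\ell$ with $2^{\ell+1}-2$ rows and $(\ell-1)2^\ell+2$ columns such that the all-ones vector $\one$ is the only solution of $A_\ell x=A_\ell\one$ over $\N$.
\end{lemma}
\begin{proof}
Let $A_1$ be the $2\times2$ identity. With $A=A_\ell$ and $J$ the all-ones matrix, put
\[
A_{\ell+1}=\begin{pmatrix}A&A&I\\ A&J-A&0\\ 0&\one^{\top}&0\\ 0&0&\one^{\top}\end{pmatrix}.
\]
For a solution $(x,x',z)$, the third block row gives $Jx'=J\one$. Adding the first two then gives $2Ax+z=2A\one+\one$. All entries of $z$ are odd, so the last row forces $z=\one$. Hence $Ax=Ax'=A\one$, and induction applies.
\end{proof}

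We need almost $2^d$ copies of such a system on the same counted predicates, and no accepted word may mix letters from different copies. We achieve this by placing the copies on small Hamming spheres around the words of an error-correcting code.

\begin{theorem}\label{thm:lower}
If $1\le r<N_-$, then
\[
\calls(m,d,r)\ \ge\ 2^{\,d-3d/\log d}\cdot\frac{N_--r}{r}.
\]
The bound holds already for finite alphabets and for a single input, of size polynomial in $m$ and $d$, whose automaton has $m$ states and $m$ transitions.
\end{theorem}

\begin{proof}
\emph{One block.} Let $\ell$ be the largest integer with $2^{\ell+1}\le d/\log^2d$. Put $b=2^{\ell+1}-2$ and $g=\lfloor(d-1)/b\rfloor-1$. Let $A$ be block diagonal with $g$ copies of $A_\ell$. It has $gb\ge d-2b$ rows and at most $b$ ones in each column. Since $\ell\ge\log d-2\log\log d-2$, its number of columns is
\[
n\ \ge\ \tfrac12(d-2b)(\ell-1)\ \ge\ \tfrac12d\log d-O(d\log\log d).
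\]
Hence $t:=m-1+n\ge N_-$.

We define $v_1,\dots,v_t\in\{0,1\}^{d-1}$. On the first $gb$ coordinates, $v_1,\dots,v_{m-1}$ are zero and $v_m,\dots,v_t$ are the columns of $A$. We fill the next $b$ coordinates so that each $v_i$ has Hamming weight exactly $b$, and set the remaining ones to zero. Let $s=\sum_i v_i\in\N^{d-1}$.

\emph{The code.} Let $C\subseteq\mathbb F_2^{d-1}$ be a maximal linear subspace whose non-zero vectors have weight greater than $2b$. By maximality, the balls of radius $2b$ around $C$ cover the space. Each has at most $d^{2b}$ points, so
\[
|C|\ \ge\ 2^{d-1}/d^{2b}\ \ge\ 6\cdot2^{\,d-3d/\log d}.
\]

\emph{The input.} Let $U=C\times[t]$. The letter $(a,i)$ satisfies the guard $\psi_{\min(i,m)}$ and no other. Its profile is $(a\oplus v_i,1)$, so that $c_d$ is the length of the word. The automaton is a path labelled $\psi_1\cdots\psi_{m-1}$ ending in the only final state, which has a loop labelled $\psi_m$. The constraint is
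\[
G(c)\ \equiv\ c_d=t\ \land\ \exists a\in C.\ \bigwedge_{j<d}c_j=s_j+(t-2s_j)\,a_j .
\]
Here $a\in C$ is expressed by $0\le a_j\le1$ and fewer than $d$ parity checks. Thus $G$ has polynomial size.

We claim that, for non-empty $\D\subseteq U$, we have $\LL_\D\neq\emptyset$ if and only if $\D$ contains a block.

$\Leftarrow)$ The word $(a,1)\cdots(a,t)$ is accepted.

$\Rightarrow)$ Take an accepted word and let $a$ witness $G$. Associate with each of its $t$ letters $(a',i)$ the vector $a\oplus a'\oplus v_i$. The sum of the $j$-th coordinates of these vectors is $c_j$ if $a_j=0$, and $t-c_j$ if $a_j=1$. In both cases it equals $s_j$. The vectors therefore sum to $s$, and their total weight is $tb$.

Such a vector has weight $b$ if $a'=a$, and weight at least $(2b+1)-b>b$ otherwise. So every letter has $a'=a$. The guards force the first $m-1$ letters to be $(a,1),\dots,(a,m-1)$ and the others to have $i\ge m$. Let $x\in\N^n$ list the multiplicities of $(a,m),\dots,(a,t)$. The first $gb$ coordinates of the sum give $Ax=A\one$, and Lemma~\ref{lem:kpw} gives $x=\one$. Thus the word uses the whole block $\{a\}\times[t]$.

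The theorem now follows from Lemma~\ref{lem:blocks}.
\end{proof}

\section{Sparse Solutions with Many Guards}
\label{section:sparse}

We next show that the blocks of Theorem~\ref{thm:lower} are as large as possible, up to $O(d\log\log d)$.

\begin{theorem}\label{thm:sparse}
If system~(\ref{eq:system}) has a solution, then it has one with at most $N_+$ non-zero entries.
\end{theorem}

The arguments of \cite{es,aliev,bjk} change a solution by a vector with entries in $\{-1,0,1\}$. In our system, a change must also preserve the total $k_i$ of every guard, and this affects the leading constant.

\begin{example}
Suppose that a solution uses three profiles for some guard, which is two more than necessary. To obtain the constant $\frac12$, a counting argument must gain a factor $2^2$ from this guard. But at most three vectors of $\{0,1\}^3$ have the same sum. We recover the missing factor from changes such as $(-1,-1,2)$. These preserve non-negativity while their opposites need not, so we have to control the direction of the change.
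\end{example}

We do so by a rank argument, for which we need the following matrices.

\begin{lemma}\label{lem:matrix}
For every $n\ge1$ there is a square matrix $E_n(x_0,\dots,x_n)$ of order $2^nn!$, whose entries are homogeneous integer polynomials of degree $n+1$, such that:
\begin{itemize}
\item $E_n(x)$ has rank at most $n!$ for every $x\in\mathbb C^{n+1}$;
\item the coefficients of $x_0x_1\cdots x_n$ in the entries form a non-singular matrix.
\end{itemize}
\end{lemma}

\begin{proof}
Let $f(y)=x_0+x_1y+\dots+x_ny^n$. We identify polynomials in $y$ of degree at most $2n$ with rows of $2n+1$ coefficients. For $e\in\{0,\dots,2n\}^n$, put
\[
\delta_e(x)=\det(f,\ yf,\ \dots,\ y^nf,\ y^{e_1},\ \dots,\ y^{e_n}).
\]
Define $E_n=(\delta_{\alpha+\beta})_{\alpha,\beta}$, where $\alpha,\beta\in\N^n$ range over
\[
\alpha_i\le2i-1,\qquad\beta_i\le2(n-i)+1\qquad(i\in[n]).
\]
Both index sets have $2^nn!$ elements, and $\alpha_i+\beta_i\le2n$.

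\emph{Rank.} Suppose that $f$ has degree $n$ and distinct roots $y_1,\dots,y_n$. The form $\det(f,\dots,y^nf,h_1,\dots,h_n)$ is multilinear and alternating in the $h_i$. It depends only on the $h_i$ modulo $f$, that is, on their values at the roots. It therefore equals $\lambda\det(h_i(y_j))_{i,j}$ for a scalar $\lambda$ depending only on $x$. Consequently,
\[
\delta_{\alpha+\beta}(x)=\lambda\sum_{\sigma\in S_n}\operatorname{sgn}(\sigma)\prod_iy_{\sigma(i)}^{\alpha_i}\prod_iy_{\sigma(i)}^{\beta_i}.
\]
This writes $E_n(x)$ as a sum of $n!$ matrices of rank at most one. Such points $x$ are dense, so all minors of order $n!+1$ vanish identically.

\emph{Parity of the coefficients.} If $e$ has a repeated entry, then $\delta_e=0$. Otherwise let $H=\{0,\dots,2n\}\setminus\{e_1,\dots,e_n\}$. Up to sign, $\delta_e$ is the determinant of $(x_{j-i})_{0\le i\le n,\,j\in H}$, where variables with an index outside $\{0,\dots,n\}$ are zero. Its terms $\pm x_0\cdots x_n$ correspond to the permutations $\pi$ of $\{0,\dots,n\}$ with
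\[
\{i+\pi(i):0\le i\le n\}=H .
\]
Inversion $\pi\mapsto\pi^{-1}$ preserves this condition. The $n+1$ sums must be distinct, and a $2$-cycle produces two equal sums. So the only permutation that can be left unpaired is the identity, for which $H=\{0,2,\dots,2n\}$. Hence the coefficient of $x_0\cdots x_n$ in $\delta_e$ is odd exactly when $e$ is a permutation of $(1,3,\dots,2n-1)$.

\emph{Non-singularity.} Write $\alpha=2\alpha'+\varepsilon$ and $\beta=2\beta'+\eta$ with $\varepsilon,\eta\in\{0,1\}^n$, so that $\alpha'_i\le i-1$ and $\beta'_i\le n-i$. Let $B_{\alpha',\beta'}$ be $1$ if $\alpha'+\beta'$ is a permutation of $(0,\dots,n-1)$, and $0$ otherwise. The coefficient at $(\alpha,\beta)$ is odd exactly when $\varepsilon+\eta=\one$ and $B_{\alpha',\beta'}=1$. Modulo $2$ and after reordering, the coefficient matrix is thus block diagonal with $2^n$ copies of $B$. It suffices to prove that $B$ is non-singular in characteristic two.

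Take distinct $\xi_1,\dots,\xi_n$ in a field of characteristic two, with Vandermonde determinant $\Delta\ne0$. As $\alpha'_i+\beta'_i\le n-1$,
\[
\Delta\,B_{\alpha',\beta'}=\det\bigl(\xi_j^{\alpha'_i+\beta'_i}\bigr)_{i,j}
=\sum_{\sigma\in S_n}\prod_i\xi_{\sigma(i)}^{\alpha'_i}\prod_i\xi_{\sigma(i)}^{\beta'_i}.
\]
So $\Delta B$ is a product of two square matrices of order $n!$. The second is non-singular provided that no non-zero polynomial of degree at most $n-i$ in each $y_i$ vanishes on all permutations of $(\xi_1,\dots,\xi_n)$.

We show by induction on $j\le n$ that a polynomial in $y_1,\dots,y_j$ with these degree bounds is zero if it vanishes on all $j$-tuples of distinct $\xi$'s. The case $j=0$ is trivial. For $j\ge1$, fixing the first $j-1$ entries leaves $n-j+1$ values for $y_j$, which exceeds the degree in $y_j$. The coefficient of each power of $y_j$ therefore vanishes on all $(j-1)$-tuples of distinct $\xi$'s, and is zero by induction. The first matrix is treated in the same way, with the order of the variables reversed.
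\end{proof}

For the next lemma, let $K,W\ge1$ be integers and let a finite set $I$ be partitioned into groups of sizes between $2$ and $K+1$. Choose a \emph{base} element in each group. Call the other elements \emph{free}, and let $R$ be their number. Let $\Lambda\subseteq\Z^I$ consist of the vectors that sum to zero on every group. Such a vector is determined by its free coordinates, which are arbitrary. Let $\Lambda_W$ be the set of the $W^R$ vectors of $\Lambda$ whose free coordinates lie in $\{0,\dots,W-1\}$.

\begin{lemma}\label{lem:density}
Let $p_1,\dots,p_s\in\Lambda_W$. If $p_i-p_j$ has a coordinate less than $-1$ whenever $i<j$, then $s\le((W+K)/2)^R$.
\end{lemma}

\begin{proof}
Introduce a variable for each element of $I$. For a group of size $n+1$, take the matrix $E_n$ in the variables of that group and divide it by their product. The Kronecker product over all groups has the form
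\[
E(x)=\sum_{z\in\Lambda}E^{(z)}x^z .
\]
Let $\kappa$ be the product of the numbers $n!$ over the groups. By Lemma~\ref{lem:matrix}, $E(x)$ has order $2^R\kappa$ and rank at most $\kappa$ wherever it is defined, and $E^{(0)}$ is non-singular. If $E^{(z)}\neq0$, then all coordinates of $z$ are at least $-1$, and hence at most $K$.

By hypothesis, the block matrix $(E^{(p_i-p_j)})_{i,j\in[s]}$ is block triangular with diagonal blocks $E^{(0)}$. Its rank is therefore $s2^R\kappa$.

Put $L=W+K$. Let $\Omega$ be the set of the $L^R$ points whose base coordinates are $1$ and whose free coordinates are $L$-th roots of unity. If $E^{(z)}\ne0$, then each free coordinate of $z-p_i+p_j$ has absolute value less than $L$. Orthogonality of characters gives
\[
E^{(p_i-p_j)}=L^{-R}\sum_{x\in\Omega}x^{-p_i}\,x^{p_j}\,E(x).
\]
Thus the block matrix is a sum of $L^R$ Kronecker products of a rank-one matrix with some $E(x)$. It follows that $s2^R\kappa\le L^R\kappa$.
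\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Let $y$ be the lexicographically least solution. For each $i$ with $k_i>0$, let $n_i+1$ be the number of non-zero entries $y_{i,v}$, and put $R_0=\sum_in_i$. Then $y$ has at most $m+R_0$ non-zero entries.

Set $K=\lceil\log d\rceil$ and $W=K^2$. For each such $i$, split these $n_i+1$ types into $1+\lfloor n_i/(K+1)\rfloor$ groups of size at most $K+1$. Discard the groups of size one, and let $I$ be the union of the others. The number of free elements satisfies $R\ge R_0K/(K+1)$, that is, $R_0\le R+R/K$. We may assume $R\ge1$.

For $z\in\Lambda$, put $\omega(z)=\sum_{(i,v)\in I}z_{i,v}\,v\in\Z^d$. Suppose that $p,p'\in\Lambda_W$ satisfy $\omega(p)=\omega(p')$ and that $p$ is lexicographically smaller than $p'$. Extend both by zeros outside $I$. Then $y+p-p'$ satisfies the equations in (\ref{eq:system}) and is lexicographically smaller than $y$, so it has a negative entry. As $y\ge1$ on $I$, some coordinate of $p-p'$ is less than $-1$. By Lemma~\ref{lem:density}, every fibre of $\omega$ in $\Lambda_W$ has at most $((W+K)/2)^R$ elements.

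Let $P$ be uniform on $\Lambda_W$. The bound on the fibres shows that the entropy of $\omega(P)$ is at least
\[
R\log\frac{2W}{W+K}=R\Bigl(1-\log\bigl(1+\tfrac1K\bigr)\Bigr)\ge R\bigl(1-\tfrac2K\bigr).
\]
Each coordinate of $\omega(P)$ is a linear combination of the $R$ independent free coordinates of $P$ with coefficients in $\{-1,0,1\}$. Its variance is thus at most $R(W^2-1)/12$. An integer random variable of variance $V$ has entropy at most $\frac12\log(2\pi e(V+\frac1{12}))$, as one sees by adding an independent uniform variable on $[0,1)$ and comparing with a Gaussian. Summing over the $d$ coordinates, we obtain
\begin{equation}\label{eq:entropy}
R\bigl(1-\tfrac2K\bigr)\le\tfrac d2\log(2RK^4).
\end{equation}
This inequality does not involve $m$. For large $d$ it forces $R\le d^2$, and then $R=O(d\log d)$. Hence $R/K=O(d)$, and substituting in (\ref{eq:entropy}) gives
\[
R_0\le R+R/K\le\tfrac12d\log d+O(d\log\log d).\qedhere
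\]
\end{proof}

By Lemma~\ref{lem:types}, Theorem~\ref{thm:sparse} bounds the number of letters needed in an accepted word. In the other direction, the $t$ letters of a block in Theorem~\ref{thm:lower} lie in different elementary Venn regions, because the uniqueness in Lemma~\ref{lem:kpw} forces the columns of $A$ to be distinct.

\begin{corollary}\label{cor:regions}
Consider SFAs with cardinalities that have $m$ guards and $d$ counted predicates.
\begin{itemize}
\item Every non-empty language contains a word with at most $N_+$ distinct letters.
\item There is a non-empty language in which every word meets at least $N_-$ elementary Venn regions.
\end{itemize}
\end{corollary}

This replaces the unspecified polynomial in \cite[Theorem~3]{raya}, which has to depend on the automaton as well as on the constraint. The bound of \cite{hjl} is in terms of states, and remains smaller for automata with far more guards than states.

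\section{Decision Procedures of Bounded Width}
\label{section:procedures}

We now turn sparsity into procedures. The first follows the encoding idea of \cite{hjl}. The second learns a random sample of the types beforehand, so that its last call needs fewer variables.

\begin{theorem}\label{thm:upper}
If $r\ge N_+$, then a deterministic procedure decides non-emptiness with one call of width at most $r$ and of polynomial size. If $1\le r<N_+$, then
\[
\calls(m,d,r)\ \le\ 96\cdot2^d\cdot\frac{N_+-r}{r}+2\log r+2 .
\]
\end{theorem}

\begin{proof}
Put $N=\lfloor N_+\rfloor$. By Lemma~\ref{lem:types} and Theorem~\ref{thm:sparse}, the language is non-empty if and only if some set $Z$ of at most $N$ realised types is sufficient.

For a set $Y$ of realised types, let $\Phi_{Y,s}$ be the call asking for $x_1,\dots,x_s$ whose types, together with $Y$, form a sufficient set. To write it, use non-negative integer variables $y_{i,v}$ for $(i,v)\in Y$ and $z_{i,j}$ for $i\in[m]$, $j\in[s]$. Require $z_{i,j}=0$ unless $\psi_i(x_j)$ holds. Let $w_{l,j}$ equal $\sum_iz_{i,j}$ if $\chi_l(x_j)$ holds and $0$ otherwise. Finally, require $\rho(k)\land G(c)$ for
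\[
k_i=\sum_vy_{i,v}+\sum_jz_{i,j},\qquad c_l=\sum_{(i,v)\in Y}y_{i,v}v_l+\sum_jw_{l,j}.
\]
The call $\Phi_{\emptyset,N}$ has polynomial size and decides non-emptiness. This settles the case $r\ge N$.

Now let $r<N$ and $p=\min(1,8(N-r)/N)$. Form a set $T$ by including each type independently with probability $p$. Since $m\le N$, its expected size is at most $8(N-r)2^d$. If $|T|>48(N-r)2^d$, answer that the language is empty. By Markov's inequality, this happens with probability at most $1/6$.

Otherwise, compute the set $Y$ of realised types in $T$, starting from $Y=\emptyset$. Let $s$ run through the powers of two from $2^{\lfloor\log r\rfloor}$ down to $1$. For each $s$, repeatedly ask for letters $x_1,\dots,x_s$ realising $s$ distinct types in $T\setminus Y$ and add these types to $Y$, until the answer is \unsat. The first value of $s$ takes at most $2|T|/r+1$ calls. Each later value takes at most two, because fewer than $2s$ realised types remain. Then return the result of $\Phi_{Y,r}$. The total number of calls is as claimed.

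The procedure never declares an empty language non-empty. If the language is non-empty, fix $Z$ as above. The last call succeeds whenever $|Z\setminus T|\le r$, which is certain if $p=1$. If $p<1$, then $|Z\setminus T|$ is stochastically dominated by $N-X$, where $X$ is binomial with parameters $N,p$ and mean $\mu=8(N-r)\ge8$. Chebyshev's inequality gives
\[
\Pr[X<N-r]\le\frac{\mu}{(7\mu/8)^2}\le\frac8{49}<\frac16 .
\]
The total error is less than $1/3$.
\end{proof}

For every $m$ and every $r\le N_--1$, the bounds of Theorems~\ref{thm:lower} and~\ref{thm:upper} agree up to a factor $2^{O(d/\log d)}$ and the additive term $2\log r+2$. When $m\le2^{o(d)}$, the quotient $(N_--r)/r$ is at least $2^{-o(d)}$, while enumeration takes $2^{d+o(d)}$ calls. This gives the announced threshold.

\begin{corollary}\label{cor:threshold}
Let $d\to\infty$ and $1\le m\le2^{o(d)}$.
\begin{itemize}
\item If $r\ge N_+$, then one call of width at most $r$ suffices.
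\item If $1\le r\le N_--1$, then $\calls(m,d,r)=2^{d\pm o(d)}$.
\end{itemize}
\end{corollary}

Some restriction on $m$ is necessary in the second item. For $m\ge4^d$ and $r=m$, Theorem~\ref{thm:upper} gives a procedure with $O(\log m)$ calls.

\section{Conclusion}
\label{section:conclusion}

We have shown how far the decomposition of \cite{raya} can be improved while the element theory remains a black box. It needs $m+\frac12d\log d\pm O(d\log\log d)$ Venn regions. For $m\le2^{o(d)}$, a deterministic or randomised procedure must let the solver search for this many letters at once, or else make almost as many calls as enumeration. The lower bound does not apply to algorithms that exploit a particular, known theory.

Several ideas come from elsewhere. The edge count in Lemma~\ref{lem:blocks} adapts the argument that bounds the average sensitivity of a disjunctive normal form by its width \cite{boppana}, and the code in Theorem~\ref{thm:lower} is that of Gilbert and Varshamov. The use of concentration in Theorem~\ref{thm:sparse} follows \cite{bjk}. Lemma~\ref{lem:density} applies the rank method of Haemers \cite{haemers} in the triangular form used for Sperner capacity \cite{cfgls,blokhuis}. The matrices of Lemma~\ref{lem:matrix} are flattenings in the sense of Landsberg and Ottaviani \cite{lo}, a technique that Oeding \cite{oeding} proposed for monomials. Their degree pattern comes from the vector bundles that Eisenbud and Schreyer \cite{eisenbud} obtain from products of projective lines.

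It remains open whether the window can be narrowed to $O(d)$ and how much of the factor $2^{O(d/\log d)}$ between the bounds is needed. It would also be interesting to locate the threshold in terms of the number of states instead of the number of guards.

\end{document}
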